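# Sharp Convergence Rate of the Affine-Scaling Interior-Point Newton Method without Smoothing Step for Regularized Problems with Pointwise Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The affine-scaling interior-point Newton method of M. Ulbrich and S. Ulbrich combines a Newton-like step with a pointwise projection and a smoothing step. We determine what happens when the smoothing step is omitted. We consider $L^2$-regularized problems in which the remaining part of the gradient maps $L^q$ smoothly into $L^\infty$. Near a regular, strictly complementary KKT-point the iteration still converges in $L^\infty$, from a whole $L^q$-neighborhood, with R-factor at most $1/2$. Under a power-type strict complementarity condition the error is, up to higher-order terms, a Planck function whose temperature is halved in each step. The Q-factor is then exactly $1/2$ for all $L^\infty$-close starting points that satisfy an explicit condition at the free boundary, and this condition cannot be dropped. For a regular free boundary, such starting points if continuous, and $1<q<2$, we obtain exact asymptotics: the factor is $2^{-1-1/s}$ in $L^s$, $s>q$, and $1/8$ for the objective values. If, in addition, the projection is replaced by any stepsize rule, the iteration can converge to nonstationary points from starting points arbitrarily close to the solution.

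**Key words.** Infinite-dimensional optimization, bound constraints, affine scaling, smoothing step, rate of convergence, free boundary, mesh dependence.

**AMS subject classifications.** 49M15, 65K05, 90C48, 90C51

## 1. Introduction

We study the affine-scaling interior-point Newton method of M. Ulbrich and S. Ulbrich [11], with its smoothing step left out, for the problem

$$\text{(P)}\qquad \text{minimize } f(u)\quad\text{subject to}\quad u\in\mathcal B=\{u\in L^\infty:\ a\le u\le b\}.$$

The bounds $a,b\in L^\infty$ satisfy $\operatorname{ess\,inf}(b-a)>0$, and $\mathcal B^\circ$ denotes the $L^\infty$-interior of $\mathcal B$. The gradient has the form $g(u)=\alpha u+K(u)$, where $\alpha$ is positive and $K$ maps $L^q$ into $L^\infty$. This structure is typical of control problems with $L^2$-regularization.

The method carries the algorithm of Coleman and Li [2] over to function space. Its Newton-like step turns an $L^\infty$-error into a much smaller $L^q$-error. Two devices complete this step to a superlinearly convergent algorithm. A pointwise projection replaces the usual stepsize rule, and a smoothing step in the manner of Kelley and Sachs [6] closes the gap between the two norms. Without smoothing, the theory in [11] does not even give convergence, and [11, Rem. 5.8] explains why a superlinear one-step estimate in $L^\infty$ cannot be expected. Yet the run without smoothing in [11, Tab. 3] converges quickly. We therefore ask whether the unsmoothed iteration converges, and what its true rate is.

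For related methods in function space, upper bounds on the rate are known. Weiser [14] proved linear convergence of a primal-dual path-following method. The method in [12] is shown to converge linearly without a smoothing step and superlinearly with one. Superlinear convergence without a separate smoothing step is obtained by working with the projection formula, as in Hintermüller, Ito, and Kunisch [5], or by eliminating the control, as in Schiela and Weiser [10]. These results do not identify the actual rate of an unsmoothed interior-point iteration.

Exact rates and lower bounds are known at degenerate solutions. Newton's method converges with factor $1/2$ at simple singular roots, from starlike sets of starting points; see Reddien [9] and Griewank [3]. For interior-point methods at finite-dimensional solutions without strict complementarity, see Monteiro and Wright [7] and Heinkenschloss, Ulbrich, and Ulbrich [4]. Our situation is different. Strict complementarity holds almost everywhere, so the degenerate points form a null set, and the rate depends on the norm.

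We now outline the results, whose assumptions are listed in §2. Let $\bar u$ be a regular, strictly complementary KKT-point. Let $m(x)$ be the distance of $\bar u(x)$ from the bounds at inactive points and $|g(\bar u)(x)|/\alpha(x)$ at active points. The unsmoothed iteration converges to $\bar u$ in $L^\infty$ whenever it is started close to $\bar u$ in $L^q$. If the measure of $\{m\le t\}$ is bounded by a power of $t$, then there is a bounded function $T\ge0$, depending on the starting point, such that

$$|u_k-\bar u|=\frac{m}{\exp(2^km/T)-1}+o(2^{-k})\quad\text{uniformly}.\tag{1}$$

This is Planck's formula for the mean energy of an oscillator with quantum $m$ at temperature $2^{-k}T$. The error thus concentrates in a layer around the free boundary $\{m=0\}$, and each step halves both the height and the width of this layer.

For starting points close to $\bar u$ in $L^\infty$ we compute $T$ on the free boundary to leading order. Where it does not vanish, the Q-factor in $L^\infty$ is exactly $1/2$, regardless of the problem data. So the smoothing step is not needed for convergence, but it is needed for superlinear convergence outside an exceptional set of starting points. The projection, in contrast, is needed for convergence of the unsmoothed iteration.

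The scalar recursion behind (1) is Newton's method for a quadratic polynomial, whose closed-form solution is classical [1]. Our task is to show that the nonlocal term $K$, the projection, and the switches in the scaling function alter only $T$.

Section 2 contains the assumptions, and §3 analyzes a single step. Convergence is proved in §4. In §5 we establish (1), the exact rate, and a consequence for discretized problems. In §6 we compute the asymptotic constants for a regular free boundary and treat stepsize rules.

## 2. Preliminaries

**2.1. Notation.** Let $(\Omega,\mu)$ be a measure space with $0<\mu(\Omega)<\infty$. This includes bounded domains as well as finite sets of weighted grid points. We write $\|\cdot\|_s$ for the norm of $L^s=L^s(\mu)$ and $\|\cdot\|_{q,s}$ for the norm of operators from $L^q$ to $L^s$. The pointwise projection onto $\mathcal B$ is $P(u)=\max\{a,\min\{b,u\}\}$. Pointwise relations hold almost everywhere. The letter $C$ denotes constants independent of $x$, $k$, and the iterates.

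**2.2. Assumptions.** Let $f$ be twice differentiable near $\mathcal B$ in $L^\infty$. Derivatives are represented with respect to the $L^2$-pairing.

ASSUMPTION.

**(A1)** $g(u)=\alpha u+K(u)$ and $\nabla^2f(u)=\alpha I+K'(u)$, where $\alpha\in L^\infty$, $\alpha\ge\alpha_0>0$, and $K:\mathcal B\to L^\infty$. There are $1\le q<\infty$ and $L>0$ such that for all $u,v\in\mathcal B$

$$\|K'(u)\|_{q,\infty}\le L,\qquad \|K(v)-K(u)-K'(u)(v-u)\|_\infty\le L\|v-u\|_\infty^2 .$$

Subdividing the segment from $u$ to $v$ shows that $\|K(v)-K(u)\|_\infty\le L\|v-u\|_q$.

We fix a KKT-point $\bar u$. By [11, Lem. 8.1] this means $\bar u=P(z)$ with $z=-K(\bar u)/\alpha$. The inactive set is $\bar I=\{a<z<b\}$, and its complement is the active set $\bar A$. The function $m$ of §1 is

$$m=\min\{|z-a|,|z-b|\}.$$

ASSUMPTION (REGULARITY AND STRICT COMPLEMENTARITY).

**(A2)** The operator $\bar H=I+\chi_{\bar I}\alpha^{-1}K'(\bar u)$ is invertible on $L^q$, and $\|K'(u)-K'(\bar u)\|_{q,q}\to0$ as $u\in\mathcal B$ tends to $\bar u$ in $L^q$.

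**(C)** $m>0$ almost everywhere.

**(CS)** There are $C_C>0$ and $0<\gamma<q$ with $\mu\{m\le t\}\le C_Ct^\gamma$ for all $t>0$. We set $\beta=\gamma/q\in(0,1)$.

Conditions (C) and (CS) are those of [11]. The restriction $\gamma<q$ is harmless, since $\gamma$ may be decreased. Assumptions (A1) and (A2) are of the type used in [11, §8] with $s=\infty$. We additionally measure the remainder in $L^\infty$ and require continuity of $K'$ with respect to $L^q$. For convex linear-quadratic problems satisfying (A1) with $q\le2$, (A2) follows from the coercivity of the Hessian in $L^2$.

We shall use the increasing function

$$\Phi(t)=\|\min\{1,t/m\}\|_q .$$

It satisfies $\Phi(Mt)\le M\Phi(t)$ for $M\ge1$, and $t\le C\Phi(t)$ for $t\le\|b-a\|_\infty$. Under (C), $\Phi(t)\to0$ as $t\to0$. Under (CS),

$$\Phi(t)^q=\int_0^1q\eta^{q-1}\mu\{m<t/\eta\}\,d\eta\le Ct^\gamma,\qquad\text{so}\qquad \Phi(t)\le Ct^\beta .$$

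## 3. The Newton-like step

Let $c$ be a measurable function with $0<\nu\le c\le(b-a)/2$, where $\nu$ is a constant. The affine-scaling function of [11, §3] can be written as

$$d(u)=\min\big\{c,\ \max\{u-a,-g(u)\},\ \max\{b-u,g(u)\}\big\}.$$

ALGORITHM 3.1 (AFFINE-SCALING NEWTON ITERATION WITHOUT SMOOTHING).

1. Choose $u_0\in\mathcal B^\circ$, $\xi\in(0,1)$, and $r\in[1,\infty]$.
2. For $k=0,1,2,\dots$
   - 2.1 With $d$, $g$, and $\nabla^2f$ evaluated at $u_k$, compute $\hat u_k\in L^q$ from
   $$\big(d\,\nabla^2f+\chi_{\{d<c\}}|g|\,I\big)(\hat u_k-u_k)=-d\,g.$$
   - 2.2 Set $\tau_k=\max\{\xi,1-\|P(\hat u_k)-u_k\|_r\}$ and $u_{k+1}=u_k+\tau_k(P(\hat u_k)-u_k)$.

For $r=q$ this is [11, Alg. 5.17] without smoothing step and stopping test. Step 2.2 keeps the iterates in $\mathcal B^\circ$.

In this section we consider one step $u\mapsto\hat u\mapsto u^+$ from $u\in\mathcal B^\circ$. We put

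$$e=u-\bar u,\quad E=\|e\|_\infty,\quad Q=\|e\|_q,\quad \delta=\frac{K(u)-K(\bar u)}{\alpha},\quad \varepsilon=|e|+|\delta| .$$

Then $g=\alpha(u-z+\delta)$ and $\|\delta\|_\infty\le CQ\le CE$. Define

$$\theta=\frac{\chi_{\{d<c\}}|g|}{\chi_{\{d<c\}}|g|+\alpha d}\in[0,1),\qquad \tilde u=\theta u+(1-\theta)z .$$

Dividing the equation in step 2.1 by the denominator of $\theta$ gives the equivalent form

$$\hat u=\tilde u-(1-\theta)\hat\delta,\qquad \hat\delta=\delta+\alpha^{-1}K'(u)(\hat u-u).\tag{2}$$

Since $P$ is monotone, $P(\tilde u)$ lies pointwise between $u$ and $\bar u$. A change of sign of the variable exchanges the two bounds and preserves $d$, $\theta$, and $m$. We use this symmetry freely.

LEMMA 3.2. *Let (A1) and (C) hold, and set $\lambda=\max\{2/3,1/(1+\alpha_0)\}$. There is $c_0>0$ such that for all $u\in\mathcal B^\circ$*

$$|1-\theta-\chi_{\bar I}|\le C\min\{1,\varepsilon/m\},\qquad |\tilde u-\bar u|\le C\varepsilon\min\{1,\varepsilon/m\},\tag{3}$$

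$$1-\theta\le 2|e|/m,\qquad|\tilde u-\bar u|\le2|e|\varepsilon/m\qquad\text{on }\bar A\cap\{\varepsilon\le c_0m\},\tag{4}$$

$$|P(\tilde u)-\bar u|\le\lambda|e|+|\delta| .\tag{5}$$

*Proof.* Choose $c_0\le1/2$ with $c_0\|m\|_\infty<\nu$. Where $\varepsilon>c_0m$, (3) follows from $|\tilde u-\bar u|\le|e|+m$.

Let $\varepsilon\le c_0m$. On $\bar I$ we have $d\ge\min\{\nu,m/2\}\ge c_0m$ and $|g|\le\alpha\varepsilon$. Hence $\theta\le\varepsilon/(c_0m)$, and (3) follows from $\tilde u-\bar u=\theta e$. On $\bar A$ we may assume $\bar u=a$. Then $g=\alpha(e+m+\delta)>0$ and $d=e<c$, so

$$1-\theta=\frac{e}{2e+m+\delta},\qquad \tilde u-\bar u=\frac{e(e+\delta)}{2e+m+\delta}.\tag{6}$$

This proves (4) and completes the proof of (3).

Inequality (5) is clear where $|e|\le|\delta|$. By symmetry it remains to consider $e>|\delta|$. There $\bar u<b$, so $l=\bar u-z\ge0$ and $g=\alpha(e+l+\delta)>0$. It suffices to show that $\tilde u-\bar u=\theta e-(1-\theta)l$ is at most $\lambda e$.

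If $d=c$, then $\theta=0$. If $d=\max\{b-u,g\}<c$, then $\theta\le1/(1+\alpha)$. In the remaining case $d=u-a\ge e$, so $\theta\le(e+l+\delta)/(2e+l+\delta)$ and

$$\theta e-(1-\theta)l\le\frac{e(e+\delta)}{2e+l+\delta}\le\frac23e .\qquad\square$$

The next lemma is a variant of [11, Thm. 5.12 and Lem. 8.3]. We need it on an $L^q$-neighborhood, together with the uniform bound (8).

LEMMA 3.3. *Let (A1), (A2), and (C) hold. There is $\rho_1>0$ such that for $u\in\mathcal B^\circ$ with $Q\le\rho_1$ the point $\hat u$ exists and is unique, and*

$$\|\hat\delta\|_\infty+\|u^+-\bar u\|_q\le C\min\{Q,E\Phi(E)\},\tag{7}$$

$$1-\tau\le CE,\qquad \|u^+-P(\tilde u)\|_\infty\le CE\Phi(E).\tag{8}$$

*Proof.* Put $R=K(u)-K(\bar u)-K'(u)e$. By (A1), $\|R\|_\infty\le\min\{2LQ,LE^2\}$. Since $\alpha\hat\delta=R+K'(u)(\hat u-\bar u)$, equation (2) reads

$$H(u)(\hat u-\bar u)=\tilde u-\bar u-(1-\theta)R/\alpha,\qquad H(u)=I+(1-\theta)\alpha^{-1}K'(u).$$

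For $t>0$ we have $\min\{1,\varepsilon/m\}\le\min\{1,t/m\}+\varepsilon/t$. With $t=\sqrt Q$, (3) gives

$$\|H(u)-\bar H\|_{q,q}\le C\big(\Phi(\sqrt Q)+\sqrt Q+\|K'(u)-K'(\bar u)\|_{q,q}\big).$$

Thus $H(u)$ has a uniformly bounded inverse for small $Q$. By (3), $\|\tilde u-\bar u\|_q\le C\min\{Q,E\Phi(E)\}$. The same bound follows for $\|\hat u-\bar u\|_q$, and then for $\|\hat\delta\|_\infty$.

Next, $|P(\hat u)-u|\le|e|+|\hat\delta|\le CE$. Therefore $1-\tau\le CE$ and $\|u^+-P(\hat u)\|_\infty\le CE^2$. Together with $|P(\hat u)-P(\tilde u)|\le|\hat\delta|$ this proves (8). Finally, $\|u^+-\bar u\|_q\le(1-\tau)Q+\|\hat u-\bar u\|_q$ completes the proof of (7). $\square$

Near $\bar u$ the step is a small perturbation of a scalar map. To describe it, set $\varsigma=1$ where $|z-a|\le|z-b|$ and $\varsigma=-1$ elsewhere, and define

$$w=\varsigma e,\quad p=\max\{w,0\},\quad n=\max\{-w,0\},\quad h=\min\{u-a,b-u\}.$$

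Feasibility implies $n\le m$. We also introduce

$$\phi(p)=\frac{p^2}{2p+m},\qquad \psi(n)=\min\Big\{\lambda n,\frac{n^2}{m}\Big\},\qquad \Delta=Q+E\Phi(E),$$

and the set $U=\{m<m_0\}$, where $m_0=\nu/(2+2\|\alpha\|_\infty)$. For $p\ge0$,

$$0\le\phi'(p)\le\tfrac12,\qquad 0\le\tfrac12p-\phi(p)\le\tfrac14m,\qquad\phi(p)\le p^2/m.\tag{9}$$

LEMMA 3.4. *Let (A1), (A2), and (C) hold. There is $\rho_2>0$ such that for $u\in\mathcal B^\circ$ with $E\le\rho_2$*

$$d=\max\{h,-\varsigma g\}<c\quad\text{on }U,\tag{10}$$

$$|p^+-\phi(p)|\le C\Delta,\qquad n^+\le\psi(n)+C\Delta\quad\text{on }\Omega.\tag{11}$$

*Here $p^+$ and $n^+$ are the functions $p$ and $n$ belonging to $u^+$.*

*Proof.* Choose $\rho_2$ so that $E\le\rho_2$ implies $Q\le\rho_1$ and $\varepsilon\le m_0$. On $U$ we then have $h\le m+|e|<\nu$ and $|g|\le\alpha(m+\varepsilon)<\nu$. The distance of $u$ from the other bound exceeds $c$, and (10) follows.

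By (8), it suffices to prove (11) with $w^+$ replaced by $\tilde w=\varsigma(P(\tilde u)-\bar u)$. Outside $U$, (3) and (9) give $|\tilde w|+\phi(p)\le CE^2$. On $U$ we may assume $\varsigma=1$, and we distinguish three cases.

If $|w|\le|\delta|$, then $|\tilde w|+\phi(p)\le2|\delta|\le CQ$.

If $w>|\delta|$, then $g>0$ and $d=u-a$. On $\bar A$ we obtain (6). On $\bar I$ we have $d=w+m$, $g=\alpha(w+\delta)$, and $\tilde u-\bar u=\theta w$. In both situations

$$\tilde w=\frac{w(w+\delta)}{2w+m+\delta}\ge0,\qquad |\tilde w-\phi(w)|=\frac{w(w+m)|\delta|}{(2w+m)(2w+m+\delta)}\le|\delta| .$$

If $w<-|\delta|$, the point lies in $\bar I$. There $u-a=m-n$, $g=-\alpha(n-\delta)<0$, and $\tilde w=-\theta n$. From $d\ge|g|$ we get $\theta\le\lambda$. From $d\ge m-n$ we get $\theta\le(n-\delta)/(m-\delta)\le(n+|\delta|)/m$. Hence $\theta n\le\psi(n)+|\delta|$. $\square$

## 4. The convergence result

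Quantities belonging to $u_k$ carry the index $k$. In particular, $E_k=\|u_k-\bar u\|_\infty$ and $Q_k=\|u_k-\bar u\|_q$.

THEOREM 4.1. *Let (A1), (A2), and (C) hold. There is $\rho>0$ such that for every $u_0\in\mathcal B^\circ$ with $Q_0\le\rho$, Algorithm 3.1 is well defined and*

$$\limsup_{k\to\infty}E_k^{1/k}\le\tfrac12 .$$

*If (CS) holds, then*

$$E_k\le C2^{-k},\qquad \Delta_k+\|n_k\|_\infty\le C2^{-k(1+\beta)},\tag{12}$$

*and for sufficiently small $E_0$*

$$\Delta_k\le C(2^{-k}E_0)^{1+\beta},\qquad k\ge1.\tag{13}$$

*Proof.* We first assume that $E_0$ is small, and we construct an error measure that contracts.

The map $\psi$ is nondecreasing and has Lipschitz constant at most 2. Its iterates satisfy $\psi^j(n)\le\lambda^{2^{j-1}}n$ for $0\le n\le m$ and $j\ge1$, because the first step multiplies $n/m$ by at most $\lambda$ and each later step at least squares it. Choose $J$ with $\lambda^{2^{J-1}}\le8^{-J}$, and put

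$$V(n)=\sum_{j=0}^{J-1}8^j\psi^j(n).$$

Then $V$ is nondecreasing with Lipschitz constant at most $16^J$, and $n\le V(n)\le16^Jn$. For $n\le m$,

$$8V(\psi(n))=V(n)-n+8^J\psi^J(n)\le V(n).$$

As long as $E_k\le\rho_2$, (9) and (11) therefore give a constant $C_1$ with

$$\|p_{k+1}\|_\infty\le\tfrac12\|p_k\|_\infty+C_1\Delta_k,\qquad \|V(n_{k+1})\|_\infty\le\tfrac18\|V(n_k)\|_\infty+C_1\Delta_k.\tag{14}$$

Define $W_k=\|p_k\|_\infty+\|V(n_k)\|_\infty+4C_1Q_k$, so that $E_k\le W_k\le CE_k$. Adding the inequalities in (14) and using $Q_{k+1}\le CE_k\Phi(E_k)$, we obtain

$$W_{k+1}\le\big(\tfrac12+C\Phi(E_k)\big)W_k .\tag{15}$$

Hence there is $\rho_3>0$ such that $E_0\le\rho_3$ implies, by induction, $E_k\le\rho_2$ and $W_k\le(3/4)^kW_0$ for all $k$. The factor in (15) then tends to $1/2$, which proves the first assertion.

Under (CS) the numbers $\Phi(E_k)$ have a uniformly bounded sum, so (15) yields $E_k\le C2^{-k}E_0$. Now (7) gives (13). The bound on $n_k$ follows from (14), since $1/8<2^{-1-\beta}$.

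It remains to treat starting points that are close to $\bar u$ only in $L^q$. As long as $Q_k\le\rho_1$, (5) and (7) imply

$$Q_{k+1}\le CQ_k,\qquad E_{k+1}\le\lambda_1E_k+CQ_k,\qquad\lambda_1=1-\xi(1-\lambda)<1 .$$

Choose $k_0$ with $\lambda_1^{k_0}\|b-a\|_\infty\le\rho_3/2$. If $\rho$ is small enough, then $Q_k\le\rho_1$ for $k\le k_0$ and $E_{k_0}\le\rho_3$. The first part applies from $k_0$ on. The earlier iterates satisfy (12) after $C$ is enlarged. $\square$

## 5. The error profile and the exact rate

Define the Planck function

$$F(y,m)=\frac{m}{\exp(m/y)-1},\qquad F(y,0)=y,\qquad F(0,m)=0 .$$

It is continuous on $[0,\infty)^2$ and positively homogeneous of degree one. The identity $1+m/\phi(p)=(1+m/p)^2$ and the bounds $1-\eta/2\le\eta/(\exp\eta-1)\le\min\{1,2/\eta\}$ give

$$\phi(F(y,m))=F(y/2,m),\qquad y-\tfrac12m\le F(y,m)\le\min\{y,2y^2/m\}.\tag{16}$$

We measure the size of a function $\omega\in L^\infty$ on the free boundary by

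$$[\omega]^*=\lim_{t\downarrow0}\|\chi_{\{m<t\}}\,\omega\|_\infty .$$

Our main result is the following.

THEOREM 5.1. *Let (A1), (A2), and (CS) hold, and put $\beta_1=\beta/(1+2\beta)$. For every $u_0\in\mathcal B^\circ$ with $Q_0\le\rho$ there is a measurable function $T$ with $0\le T\le C$ such that*

$$\|w_k-F(2^{-k}T,m)\|_\infty\le C2^{-k(1+\beta_1)}\quad\text{for all }k,\tag{17}$$

$$\lim_{k\to\infty}2^k\|u_k-\bar u\|_\infty=[T]^*.\tag{18}$$

*If $E_0$ is sufficiently small, then*

$$|T-2\theta_0h_0|\le C\big(E_0^{1+\beta}+m^{\beta/(1+\beta)}\big)\quad\text{on }U.\tag{19}$$

*Proof.* By (11) and (12),

$$|p_{k+1}-\phi(p_k)|\le C2^{-k(1+\beta)}.\tag{20}$$

For the first $k_0$ steps this holds after $C$ is enlarged. Put $y_k=2^kp_k$, so that $0\le y_k\le C$. Summation and (9) give

$$|y_j-y_i|\le C2^{-i\beta}+2^jm,\qquad i\le j.\tag{21}$$

From (9), (12), and (20) we also obtain

$$|w_k|\le C\big(4^{-k}/m+2^{-k(1+\beta)}\big).\tag{22}$$

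We read off the temperature at the time when the perturbation in (20) drops to the level of $m$. Let $j=j(x)$ be the least integer $j\ge1$ with $2^{-j(1+\beta)}\le m(x)$, and define $T(x)=y_{j(x)}(x)$. By minimality of $j$ and boundedness of $m$,

$$m\le C2^{-j(1+\beta)},\qquad 2^jm\le C2^{-j\beta}\le Cm^{\beta/(1+\beta)}.\tag{23}$$

Hence (21) implies

$$|T-y_k|\le C2^{-k\beta}\quad\text{where }k\le j.\tag{24}$$

Let $D_k=2^k|p_k-F(2^{-k}T,m)|$. Where $k\le j$, (16), (23), and (24) give

$$D_k\le|y_k-T|+2^{k-1}m\le C2^{-k\beta}.$$

For all $k$, the first relations in (9) and (16), together with (20), give $D_{k+1}\le D_k+C2^{-k\beta}$. Where $k>j$, it follows that

$$D_k\le C2^{-j\beta}\le Cm^{\beta/(1+\beta)}.$$

On the other hand, (16) and (22) yield

$$D_k\le C\big(2^{-k}/m+2^{-k\beta}\big).$$

For $k>j$ we use the former bound where $m\le2^{-k(1+\beta)/(1+2\beta)}$ and the latter elsewhere. In every case $D_k\le C2^{-k\beta_1}$. Together with the bound on $n_k$ in (12), this proves (17).

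By (16),

$$T-2^{k-1}m\le2^kF(2^{-k}T,m)\le\min\{T,C2^{-k}/m\}.$$

The $L^\infty$-norm of the middle term therefore tends to $[T]^*$, and (18) follows.

Now let $E_0$ be small. We repeat the summation leading to (21) from $i=1$, using (13) in place of (12). With (23) this gives

$$|T-2p_1|\le C\big(E_0^{1+\beta}+m^{\beta/(1+\beta)}\big).$$

We have $|\tilde u_0-(\bar u+\theta_0e_0)|\le m$ and $\bar u+\theta_0e_0\in\mathcal B$. On $U$, also $|w_0-h_0|\le m$. Hence (8) yields $|w_1-\theta_0h_0|\le CE_0^{1+\beta}+2m$ on $U$. The same bound holds with $p_1$ in place of $w_1$, since $\theta_0h_0\ge0$. This proves (19). $\square$

COROLLARY 5.2. *Let (A1), (A2), and (CS) hold. There are $\rho_*,C_*>0$ with the following property. If $u_0\in\mathcal B^\circ$ satisfies $E_0\le\rho_*$ and*

$$\big[\min\{u_0-a,\ b-u_0,\ |g(u_0)|\}\big]^*>C_*\|u_0-\bar u\|_\infty^{1+\beta},\tag{25}$$

*then $[T]^*>0$ and*

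$$\lim_{k\to\infty}\frac{\|u_{k+1}-\bar u\|_\infty}{\|u_k-\bar u\|_\infty}=\frac12 .$$

*Proof.* By (10), $\theta_0h_0\ge\min\{h_0,|g(u_0)|\}/(1+\alpha)$ on $U$. Apply (19) and (18). $\square$

REMARK 5.3. Condition (25) excludes only starting points whose complementarity residual is of higher order than the error along the *entire* free boundary. Since any iterate may serve as a starting point, superlinear convergence in $L^\infty$ requires that all late iterates violate (25).

For $u_0=\bar u+tv\in\mathcal B^\circ$ with fixed $v\in L^\infty$, the left side of (25) is at least

$$t\,\big[\min\{|v|,|\nabla^2f(\bar u)v|\}\big]^*-Ct^2 .$$

Thus (25) holds for all small $t>0$ as soon as $v$ and $\nabla^2f(\bar u)v$ are both nonzero at one point of the free boundary, in the sense of $[\,\cdot\,]^*$. $\square$

Some condition like (25) is necessary, as the next example shows.

EXAMPLE 5.4. Let $\Omega=(0,1)$, $a(x)=-x$, $b=10$, $c=1/2$, and

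$$f(u)=\tfrac12\|u\|_2^2-\tfrac14\Big(\int_0^1u\,dx\Big)^2.\tag{26}$$

Then $\bar u=0$, $m(x)=x$, and (A1), (A2), (CS) hold. Take $u_0=t(\frac12+\chi_{(1/2,1)})$ with small $t>0$. We have $g(u_0)=0$ on $(0,1/2)$ and $d(u_0)=c$ on $(1/2,1)$. Hence $\theta_0=0$, $\hat u_0=\bar u$, and $u_1=\|u_0\|_ru_0$. The iterates stay on this ray and converge quadratically. $\square$

If $m$ is bounded away from zero, as in a nondegenerate discretization, then $[T]^*=0$ and convergence is eventually quadratic. The introduction of [11] predicts that the domain of quadratic convergence shrinks under mesh refinement. For the unsmoothed iteration we can determine the resulting delay.

COROLLARY 5.5. *In Theorem 5.1, let $m\ge m_{\min}>0$, and let $T\ge T_0>0$ on a subset of $\{m\le2m_{\min}\}$ of positive measure. There are $k_1$ and $C$, independent of $m_{\min}$, such that*

$$\tfrac12T_0\,2^{-k}\le E_k\le C2^{-k}\quad\text{for }k_1\le k\le\log_2(1/m_{\min})-k_1,$$

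*and $E_{k+1}\le CE_k^2/m_{\min}$ for all $k$.*

*Proof.* By (16) and (17), $E_k\ge2^{-k}T_0-m_{\min}-C2^{-k(1+\beta_1)}$. Together with (12) this gives the first claim. The second follows from (3), (8), and $\Phi(t)\le Ct/m_{\min}$. $\square$

The linear phase thus lasts $\log_2(1/m_{\min})+O(1)$ steps. The constants depend only on:

- the parameters of the algorithm and $T_0$;
- the constants in (A1) and (CS);
- $\|\bar H^{-1}\|_{q,q}$ and the modulus of continuity in (A2);
- bounds for $\alpha,a,b,z$ and for $\mu(\Omega)^{\pm1}$.

In a family of discretizations for which these are uniform, halving $m_{\min}$ costs one more iteration on average. Papadopoulos and Hintermüller [8] report additive growth of this kind for active set methods on Signorini problems, but no growth for control constraints.

## 6. Application to problems with a regular free boundary

Let $\ell=z-a$ where $\varsigma=1$ and $\ell=b-z$ elsewhere. Then $m=|\ell|$ and $\bar A=\{\ell\le0\}$.

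ASSUMPTION (REGULAR FREE BOUNDARY).

**(R)** $\Omega\subset\mathbb R^N$ is bounded and open, $\mu$ is Lebesgue measure, and $q>1$. The functions $a,b,\alpha,K(u),K'(u)v$ are continuous for all $u\in\mathcal B$ and $v\in L^q$. The set $\Gamma=\{m=0\}$ is nonempty. For some $m_1>0$ the set $\{m\le m_1\}$ is compact, and $\ell$ is $C^1$ with $\nabla\ell\ne0$ near this set.

By the coarea formula, (R) implies (CS) with $\gamma=1$ and $\beta=1/q$. We write $dS$ for the surface measure on $\Gamma$, which is counting measure if $N=1$.

### 6.1. Exact asymptotics

THEOREM 6.1. *Let (A1), (A2), and (R) hold, and let $u_0\in\mathcal B^\circ$ be continuous with $E_0$ sufficiently small. Then $2^k|u_k-\bar u|$ converges uniformly on $\Gamma$ to a continuous function*

$$T_\Gamma=2\theta_0h_0+O(E_0^{1+1/q}),$$

*and $[T]^*=\max T_\Gamma$. For $q<s<\infty$,*

$$\lim_{k\to\infty}2^{k(s+1)}\|u_k-\bar u\|_s^s=2\int_0^\infty\Big(\frac{\eta}{\exp\eta-1}\Big)^sd\eta\ \int_\Gamma\frac{T_\Gamma^{s+1}}{|\nabla\ell|}\,dS.\tag{27}$$

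*If $q<2$, then*

$$\lim_{k\to\infty}8^k\big(f(u_k)-f(\bar u)\big)=\frac{\pi^2}{3}\int_\Gamma\frac{\alpha\,T_\Gamma^3}{|\nabla\ell|}\,dS.\tag{28}$$

*Under (25) these limits are positive.*

*Proof.* By (2) and (10), all iterates are continuous on the open set $U$. Therefore (21) holds everywhere on $U$. On $\Gamma$, where $m=0$ and $w_k>0$, it shows that $y_k=2^k|e_k|$ has a continuous limit $T_\Gamma$, with $|y_k-T_\Gamma|\le C2^{-k\beta}$.

Extend $T_\Gamma$ to a bounded continuous nonnegative function on $\Omega$. By (24) and the continuity of $y_k$, we have $[T-T_\Gamma]^*\le C2^{-k\beta}$ for every $k$. Hence $[T-T_\Gamma]^*=0$. This gives $[T]^*=\max_\Gamma T_\Gamma$, and the formula for $T_\Gamma$ follows from (19).

Fix $M>0$ and let $\Gamma_k=\{m\le M2^{-k}\}$. By (17), $2^kw_k=F(T_\Gamma,2^km)+o(1)$ uniformly on $\Gamma_k$. For any continuous function $\Psi$, the coarea formula gives

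$$2^k\int_{\Gamma_k}\Psi(x,2^kw_k,2^k\ell)\,dx\ \longrightarrow\ \int_\Gamma\int_{-M}^M\Psi\big(x,F(T_\Gamma,|\eta|),\eta\big)\,d\eta\,\frac{dS}{|\nabla\ell|}.\tag{29}$$

Moreover, (CS) implies

$$\int_{\Omega\setminus\Gamma_k}m^{-s}\,dx\le C(M2^{-k})^{1-s},\qquad s>1.\tag{30}$$

Thus (22) yields

$$2^{k(s+1)}\int_{\Omega\setminus\Gamma_k}|w_k|^s\,dx\le CM^{1-s}+C2^{k(1-s/q)}.\tag{31}$$

Take $\Psi(x,w,\eta)=|w|^s$ in (29), let $k\to\infty$, and then let $M\to\infty$. By the homogeneity of $F$, this proves (27).

Now let $q<2$. Integrating the gradient along the segment from $\bar u$ to $u_k$ gives

$$f(u_k)-f(\bar u)=\int_\Omega\alpha\big(\max\{-\ell,0\}\,w_k+\tfrac12w_k^2\big)\,dx+O(Q_k^2).$$

By (12), $Q_k^2=o(8^{-k})$. Outside $\Gamma_k$ the quadratic term is controlled by (31) with $s=2$.

For the linear term we need a better bound on the active set. From (2), (4), (7), and (8),

$$|e_{i+1}|\le(1-\tau_i)|e_i|+|\hat u_i-\bar u|\le C|e_i|E_i/m\quad\text{on }\bar A\cap\{\varepsilon_i\le c_0m\}.$$

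If $M$ is large, this applies on $\bar A\setminus\Gamma_k$ for $i=k-3,k-2,k-1$. It gives $|w_k|\le C16^{-k}m^{-3}$ there. By (30),

$$8^k\int_{\bar A\setminus\Gamma_k}m|w_k|\,dx\le C/M .$$

It remains to apply (29) with $\Psi=\alpha(\max\{-\eta,0\}w+w^2/2)$ and to let $M\to\infty$. The inner integral becomes $\alpha T_\Gamma^3$ times

$$\int_0^\infty\Big(\frac{\eta^2}{\exp\eta-1}+\frac{\eta^2}{(\exp\eta-1)^2}\Big)d\eta=\int_0^\infty\frac{\eta^2\exp\eta}{(\exp\eta-1)^2}\,d\eta=\int_0^\infty\frac{2\eta\,d\eta}{\exp\eta-1}=\frac{\pi^2}{3}.$$

This proves (28). Positivity follows from Corollary 5.2. $\square$

REMARK 6.2. Let $T_\Gamma\not\equiv0$. Then (29) shows that $\liminf_k2^{k(1+1/s)}\|u_k-\bar u\|_s>0$ for every $s\ge1$. So the convergence is not superlinear in any $L^s$.

On $\Gamma_k$ we also have $4^k|d(u_k)g(u_k)|=\alpha F\,(F+2^km)+o(1)$ with $F=F(T_\Gamma,2^km)$. Hence the layer contributes a term of exact order $2^{-5k/2}\approx0.177^k$ to the residual $\|d(u_k)g(u_k)\|_2$. For comparison, the last residual ratios of the run with projection but without smoothing in [11, Tab. 3] are $0.20$, $0.16$, and $0.06$. That run is discretized and uses BFGS updates, so the agreement is only indicative. $\square$

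### 6.2. Stepsize rules

In [11, Ex. 6.3] a stepsize rule is shown to produce very short steps near $\bar u$. Without smoothing, local convergence itself is lost, however the stepsizes are chosen. The mechanism is the blocking of damped steps by a bound, known from the finite-dimensional examples in [4] and [13]. Here it occurs arbitrarily close to a regular, strictly complementary solution.

THEOREM 6.3. *Let (A1), (A2), and (R) hold. Let $v\in L^\infty$ satisfy $\bar u+tv\in\mathcal B^\circ$ for small $t>0$, and let $\varsigma K'(\bar u)v<0$ at some $x_*\in\Gamma$. Then every $L^\infty$-neighborhood of $\bar u$ contains a point $u_0\in\mathcal B^\circ$ such that every sequence*

$$u_{k+1}=u_k+\sigma_k(\hat u_k-u_k)\in\mathcal B^\circ,\qquad\sigma_k\ge0,$$

*with $\hat u_k$ from step 2.1, converges in $L^\infty$ to a point that is not a KKT-point.*

*Proof.* We may assume $\varsigma=1$ near $x_*$. Choose $\kappa>0$ and a ball $B\subset U$ around $x_*$ on which $\alpha^{-1}K'(\bar u)v\le-4\kappa$. For small $t>0$ the set

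$$S=\{x\in B:-2\kappa t<\ell(x)<-\kappa t\}\subset\bar A$$

satisfies $0<\mu(S)\le Ct$. Let $u_0=a+t^3$ on $S$ and $u_0=\bar u+tv$ elsewhere.

Consider any $u\in\mathcal B^\circ$ with $\|u-u_0\|_\infty\le t^2$. Then $E\le Ct$ and $\|e-tv\|_q\le Ct^{1+\beta}$. By (A1) and (7),

$$\delta=t\alpha^{-1}K'(\bar u)v+O(t^{1+\beta}),\qquad\hat\delta=O(t^{1+\beta})\qquad\text{in }L^\infty .$$

For small $t$ it follows that

$$g/\alpha=(u-a)+m+\delta\le-\kappa t\quad\text{on }S.\tag{32}$$

By (10), $d\ge|g|$ on $S$, so $\theta\le\lambda$ there. Now (2) gives

$$\hat u-u=(1-\theta)(z-u-\hat\delta)\le-\tfrac12(1-\lambda)\kappa t\quad\text{on }S,$$

while (2) and (3) give $\|\hat u-u\|_\infty\le Ct$.

Suppose that $u_0,\dots,u_k$ lie within distance $t^2$ of $u_0$. Since $u_{k+1}>a$ on $S$, we must have $\frac12(1-\lambda)\kappa t\sum_{i\le k}\sigma_i\le t^3$. Therefore

$$\sum_{i\le k}\|u_{i+1}-u_i\|_\infty\le Ct^3\le t^2 .$$

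By induction this holds for all $k$, so the sequence converges. By (32), its limit has a negative gradient on $S$, where it lies strictly below $b$. It is therefore not a KKT-point. $\square$

EXAMPLE 6.4. The problem in [11, Ex. 6.3] has the objective (26) with $a(x)=x-1/2$ and $b=10$. Here $\alpha=1$, $z=3/2-\sqrt2$, and $\ell(x)=2-\sqrt2-x$. Assumptions (A1), (A2), and (R) hold for every $q\in(1,2)$.

Start Algorithm 3.1 at $u_0=\bar u+t$ with small $t>0$. At the free boundary point we have $h_0=t$, $g(u_0)=t/2$, and $\theta_0=1/3$. Hence $T_\Gamma=\frac23t+O(t^{1+1/q})$, and

$$\|u_k-\bar u\|_\infty\sim T_\Gamma\,2^{-k},\qquad f(u_k)-f(\bar u)\sim\frac{\pi^2}{3}T_\Gamma^3\,8^{-k}.$$

Theorem 6.3 applies with $v=1$. Changing this starting point on a set of measure $O(t)$ thus makes every stepsize rule fail, while Algorithm 3.1 still converges by Theorem 4.1. $\square$

## Conclusions

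For regularized problems satisfying (A1), (A2), and strict complementarity, we have separated the roles of the two safeguards in the affine-scaling interior-point Newton method. The projection alone ensures local convergence, which no stepsize rule can do in general. The smoothing step provides the speed. Without it, and under (CS), the error follows the Planck profile (1), and the Q-factor in $L^\infty$ equals $1/2$ for all nearby starting points satisfying (25). For a regular free boundary the profile also gives the leading constants of the $L^s$-errors and of the objective values.

When the temperature vanishes on the whole free boundary, we have shown only that the error is $o(2^{-k})$ and that quadratic convergence can occur. We have not classified the rates in this exceptional case.

## References

[1] A. Cayley, *Application of the Newton–Fourier method to an imaginary root of an equation*, Quart. J. Pure Appl. Math., 16 (1879), pp. 179–185.

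[2] T. F. Coleman and Y. Li, *An interior trust region approach for nonlinear minimization subject to bounds*, SIAM J. Optim., 6 (1996), pp. 418–445.

[3] A. Griewank, *Starlike domains of convergence for Newton's method at singularities*, Numer. Math., 35 (1980), pp. 95–111.

[4] M. Heinkenschloss, M. Ulbrich, and S. Ulbrich, *Superlinear and quadratic convergence of affine-scaling interior-point Newton methods for problems with simple bounds without strict complementarity assumption*, Math. Program., 86 (1999), pp. 615–635.

[5] M. Hintermüller, K. Ito, and K. Kunisch, *The primal-dual active set strategy as a semismooth Newton method*, SIAM J. Optim., 13 (2003), pp. 865–888.

[6] C. T. Kelley and E. W. Sachs, *Multilevel algorithms for constrained compact fixed point problems*, SIAM J. Sci. Comput., 15 (1994), pp. 645–667.

[7] R. D. C. Monteiro and S. J. Wright, *Local convergence of interior-point algorithms for degenerate monotone LCP*, Comput. Optim. Appl., 3 (1994), pp. 131–155.

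[8] I. P. A. Papadopoulos and M. Hintermüller, *Mesh-dependent iteration count growth in primal-dual active set strategies*, arXiv:2607.26622, 2026.

[9] G. W. Reddien, *On Newton's method for singular problems*, SIAM J. Numer. Anal., 15 (1978), pp. 993–996.

[10] A. Schiela and M. Weiser, *Superlinear convergence of the control reduced interior point method for PDE constrained optimization*, Comput. Optim. Appl., 39 (2008), pp. 369–393.

[11] M. Ulbrich and S. Ulbrich, *Superlinear convergence of affine-scaling interior-point Newton methods for infinite-dimensional nonlinear problems with pointwise bounds*, Tech. Rep. CRPC-TR97697, Rice University, 1997; SIAM J. Control Optim., 38 (2000), pp. 1938–1984. Our numbering follows the report.

[12] M. Ulbrich and S. Ulbrich, *Primal-dual interior-point methods for PDE-constrained optimization*, Math. Program., 117 (2009), pp. 435–485.

[13] A. Wächter and L. T. Biegler, *Failure of global convergence for a class of interior point methods for nonlinear programming*, Math. Program., 88 (2000), pp. 565–574.

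[14] M. Weiser, *Interior point methods in function space*, SIAM J. Control Optim., 44 (2005), pp. 1766–1786.
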